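# BRANCH-AND-BOUND CERTIFICATES FOR CONVEX INTEGER PROBLEMS CAN REQUIRE $n^{\Omega(n)}$ NODES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Under mild regularity assumptions, optimality in a convex problem with $n$ integer variables can be certified by $2^n$ half-spaces, or by a branch-and-bound tree with $n^{O(n)}$ nodes that branches on arbitrary split disjunctions. We prove that the second bound is tight up to the constant in the exponent. For every large $n$ there is an integer linear program with $n$ variables, $n$ inequalities and coefficients of polynomial encoding length that has a certificate with $n+1$ half-spaces, while every tree that branches on splits and prunes by the continuous relaxation has $n^{\Omega(n)}$ leaves. The coefficients of the splits are unrestricted. The bound persists when Chvátal–Gomory or split cuts are added, and it also holds for unconstrained convex quadratic problems. The instances come from random lattices and are not explicit.

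## 1. INTRODUCTION

A solver that declares a solution optimal makes a claim about every solution it did not return. For convex problems with $n$ integer variables, two general kinds of evidence for this claim are available. One is a branch-and-bound tree. The other is the certificate of Baes et al. (2016), which rests on the theorem of Doignon (1973). It consists of at most $2^n$ half-spaces whose intersection contains all better points of the continuous relaxation and no integer point.

Halbig et al. (2022) generalize and compute the second kind of certificate, and they compare it with the first. They point out that the size of a tree is not bounded in terms of $n$. Their example branches on single variables. If arbitrary *split disjunctions* $u^\top x\le\beta \ \vee\ u^\top x\ge\beta+1$ are allowed, the method of Lenstra (1983) gives trees with $n^{O(n)}$ nodes. This leaves open whether well-chosen splits always give a tree of size $2^{O(n)}$, comparable to the half-space certificate.

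Running times do not settle the question. Luo (2026) solves mixed-integer linear programs in time $2^{O(n)}$ times a polynomial, and reports independent randomized algorithms of Letwin, Reis and Rothvoss. However, a node of Luo's search lists the integer points of a projection of possibly large dimension, and it discards candidates by polynomial relations. It therefore does not yield a tree whose leaves are checked by continuous relaxations.

The lower bounds for general splits that we know of stop at $2^{O(n)}$. Dadush and Tiwari (2020) prove a bound of order $2^n/n$, and Dey et al. (2023) obtain $2^n$ leaves for the cross-polytope. Like the cutting-plane bound of Chvátal et al. (1989), these are Helly-type arguments, see Basu et al. (2021), and Doignon's theorem limits their reach. For formulations of polynomial size, Gläser and Pfetsch (2024) obtain $2^{n^{\Omega(1)}}$ by interpolation. Superexponential bounds are known for particular lattice enumeration procedures (Hanrot and Stehlé 2008), but these do not cover all trees.

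We a) prove a lower bound on the size of trees in terms of the volumes of rational sections of the relaxation, b) deduce that the worst-case size of a smallest tree is $n^{\Theta(n)}$, already for problems with a certificate of $n+1$ half-spaces, and c) extend the lower bound to branch-and-cut.

The difficulty is that a single split can delete much volume, so volume alone does not measure progress. We ignore these deletions. Instead, we maintain a convex set on which each branching inequality has a shallow proof of its own. Combining inequalities makes these proofs deeper. Our main step, Proposition 5.4, makes them shallow again by cutting off a very small volume.

The pattern of combining and then simplifying at a small cost is that of the approximation method (Razborov 1985) and of its lifting version (Garg et al. 2018). Lemma 4.3 is a convex analogue of density restoration (Göös et al. 2017). Section 3 adapts the classical relation between caps and Macbeath regions (Bárány and Larman 1988). The main external tool is the subspace flatness theorem of Reis and Rothvoss (2023).

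Section 2 states the results. Sections 3 and 4 develop the geometric tools, and Section 5 contains the simplification procedure. Section 6 proves the lower bounds. Section 7 compares the different certificates, and Section 8 closes with open questions.

## 2. PROBLEM STATEMENT

Since we are after lower bounds, it suffices to treat problems without continuous variables,
$$\min\{f(z)\mid g(z)\le 0,\ z\in\mathbb Z^n\},\tag{1}$$
with $f$ and all components of $g$ convex. Given an optimal solution $\hat z$, the sublevel set is
$$\mathcal S=\{x\in\mathbb R^n\mid g(x)\le0,\ f(x)<f(\hat z)\}.$$

**Definition 2.1** (Split tree). *A split tree is a finite rooted binary tree. The two edges leaving an inner node carry the inequalities $u^\top x\le\beta$ and $u^\top x\ge\beta+1$, for some $u\in\mathbb Z^n$ and $\beta\in\mathbb Z$ depending on the node. Let $P_v$ be the polyhedron defined by the inequalities on the path to $v$. The tree refutes a set $X$ if $P_v\cap X=\emptyset$ for every leaf $v$. A branch-and-bound certificate for Problem (1) is a split tree that refutes $\mathcal S$.*

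This is the stabbing planes model of Beame et al. (2018). The optimal value is known from the start, and choosing the splits is free. Unimodular changes of variables do not affect the smallest size of a tree.

**Theorem 2.2.** *For every sufficiently large $n$ there are*

*(i) a problem $\min\{c^\top z\mid Az\le b,\ z\in\mathbb Z^n\}$ with $n$ inequalities, and*

*(ii) a problem $\min\{\|Az-b\|_2^2\mid z\in\mathbb Z^n\}$ with an invertible matrix $A$,*

*for which every branch-and-bound certificate has at least $n^{n/5000}$ leaves. Both problems have integer coefficients of $O(n^2)$ bits each, an optimal solution, and bounded sublevel sets.*

The theorem follows from a geometric criterion, for which we need some notation.

**Definition 2.3** (Flats and projections). *An affine subspace $E\subseteq\mathbb R^n$ is a rational flat if its direction space $E_0$ is spanned by integer vectors. It is a lattice flat if it also contains an integer point. Its codimension is $r(E)$, and $|\cdot|_E$ is Lebesgue measure on $E$, normalized so that $E_0\cap\mathbb Z^n$ has covolume one. A projection of rank $j\geq 1$ of a lattice flat $E$ is an affine map $\pi:E\to\mathbb R^j$ with $\pi(E\cap\mathbb Z^n)=\mathbb Z^j$.*

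In suitable lattice coordinates on $E$, a projection reads off the first $j$ coordinates. Its fibers are rational flats, and those over integer points are lattice flats. Moreover, $|X|_E=\int |X\cap\pi^{-1}(z)|\,dz$, and $\pi$ extends to an affine map on $\mathbb R^n$ with integer coefficients. We omit the subscript of $|\cdot|$ when the flat is clear, and write $\operatorname{vol}$ for the usual volume in $\mathbb R^j$. A convex body is a compact convex set with nonempty interior.

**Theorem 2.4** (Reis and Rothvoss 2023). *There is a number $\kappa=\kappa(n)\ge1$ with $\kappa=O(\log^3 2n)$ such that the following holds for $j\le n$. If $Z\subseteq\mathbb R^j$ is a convex body and $\operatorname{vol}\sigma(Z)\ge\kappa^i$ for every projection $\sigma$ of $\mathbb R^j$ of every rank $i$, then $Z+\mathbb Z^j=\mathbb R^j$. Equivalently, every translate of $Z$ contains an integer point.*

**Theorem 2.5.** *Let $k\ge1$ be an integer with $6k\le n-2$, and let $W\ge(3200\kappa)^{10}$. Let $K\subseteq\mathbb R^n$ be a convex body with*
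$$|K\cap E|_E\le W^{-r(E)}|K|\quad\text{for every rational flat $E$ with } 1\le r(E)\le6k.\tag{2}$$
*If a split tree with $N$ leaves refutes $K$, then*
$$N^{19}>\frac{W^{k/2}}{2^{18}(n+1)}.$$

We use four classical facts about a convex body $Z\subseteq\mathbb R^m$.

- By the Brunn–Minkowski inequality, the volumes of its parallel sections form a log-concave function. This function is also upper semicontinuous.
- A closed half-space containing its centroid contains at least a fraction $1/e$ of its volume (Grünbaum 1960).
- $\operatorname{vol}(Z-Z)\le4^m\operatorname{vol}Z$ (Rogers and Shephard 1957).
- If its centroid is $0$, then $\operatorname{vol}Z\le2^m\operatorname{vol}(Z\cap-Z)$ (Milman and Pajor 2000).

## 3. REMOVING SHALLOW SETS

In this section, $C$ is a compact convex subset of a lattice flat $E$ of dimension at least two. Further, $H=\{x\mid h(x)\ge0\}$ for an affine function $h$, which may be constant. It is essential that no constant below depends on $\dim E$.

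**Definition 3.1** (Depth). *For $y\in C$, let $\operatorname{dep}_C(y)$ be the infimum of $|C\cap\Omega|_E$ over all closed half-spaces $\Omega$ of $E$ that contain $y$.*

A convex set of shallow points can be cut off cheaply, without destroying convexity.

**Lemma 3.2.** *Let $s>0$, and let $X\subseteq C$ be compact and convex with $\operatorname{dep}_C\le s$ on $X$. Then there is a compact convex set $C'\subseteq C\setminus X$ with $|C\setminus C'|\le3s$.*

*Proof.* We may assume $X\ne\emptyset$. If $|C|\le3s$, take $C'=\emptyset$. Otherwise let $Y$ be the set of points of $C$ of depth at least $3s/e$. It arises from $C$ by deleting all open half-spaces that contain less than this volume of $C$, so it is compact and convex. It contains the centroid of $C$ and is disjoint from $X$.

Choose a closed half-space $\Omega$ that misses $Y$ and contains $X$ in its interior. If $|C\cap\Omega|>3s$, the centroid of $C\cap\Omega$ would lie in $Y$. Hence $C'=C\setminus\operatorname{int}\Omega$ has the required properties. $\square$

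The next lemma says that every low-dimensional marginal has considerable mass placed symmetrically around the image of a deep point.

**Lemma 3.3.** *Let $T:E\to\mathbb R^m$ be affine and surjective. Let $\psi$ be the density, given by the volumes of the fibers, of the image under $T$ of the volume on $C$. If $\operatorname{dep}_C(y)=s>0$, there are a number $a>0$ and a convex body $B=-B$ such that*
$$\psi\ge a\ \text{ on }T(y)+B\qquad\text{and}\qquad a\operatorname{vol}B\ge60^{-m}s.$$

*Proof.* Assume $T(y)=0$. Every closed half-space containing $0$ has $\psi$-mass at least $s$, so $0$ is interior to the support of $\psi$. Put
$$a=e^{-m}\psi(0),\qquad Z=\{\psi\ge a\},\qquad B=Z\cap-Z,$$
and let $\|\cdot\|_Z$ be the gauge of $Z$. Log-concavity gives a vector $\gamma$ with
$$\psi(x)\le\psi(0)e^{\gamma^\top x}\ \text{ for all }x,\qquad \psi(x)\le\psi(0)e^{-m\|x\|_Z}\ \text{ for }x\notin Z.\tag{3}$$

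Let $\xi$ be the Santaló point of the polar $Z^\circ$. Then $Y=(Z^\circ-\xi)^\circ$ has centroid $0$ and gauge $\|x\|_Y=\|x\|_Z-\xi^\top x$. For $x\in Y\cap-Y$ we get $\|x\|_Z+\|-x\|_Z\le2$, so $x\in2B$. Therefore $\operatorname{vol}Y\le4^m\operatorname{vol}B$.

Consider $\Omega=\{x\mid\gamma^\top x\le m\xi^\top x\}$. On $\Omega\cap Z$, the first bound in (3) gives $\psi(x)\le\psi(0)e^me^{-m\|x\|_Y}$. On $\Omega\setminus Z$, the geometric mean of the two bounds gives $\psi(x)\le\psi(0)e^{-m\|x\|_Y/2}$. Since $\int e^{-m\|x\|_Y}dx=m!\,m^{-m}\operatorname{vol}Y\le\operatorname{vol}Y$, we obtain
$$s\le\int_\Omega\psi\le\psi(0)(e^m+2^m)4^m\operatorname{vol}B\le60^m a\operatorname{vol}B.\qquad\square$$

We draw two conclusions. Both bound the depth in all of $C$, although their geometric hypotheses concern only $C\cap H$.

**Lemma 3.4.** *Let $\ell$ be affine with $|\{x\in C\cap H\mid |\ell(x)|>1\}|\le\varepsilon$. Then every $y\in C\cap H$ with $|\ell(y)|\ge3$ satisfies $\operatorname{dep}_C(y)\le14400\,\varepsilon$.*

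*Proof.* Assume that the depth $s$ of $y$ is positive. Apply Lemma 3.3 to a surjection $T:E\to\mathbb R^2$ through which $h$ and $\ell$ factor. Denote their linear parts on $\mathbb R^2$ by $h'$ and $\ell'$. Let $\alpha=|\ell(y)|$ and
$$B'=\{b\in B\mid|\ell'(b)|\notin[\alpha-1,\alpha+1]\}.$$
If $\ell'=0$, then $B'=B$. Otherwise the marginal of $B$ under $\ell'$ is even and nonincreasing on $[0,\infty)$. Comparing $[\alpha-1,\alpha+1]$ with $[0,2)$ shows that $\operatorname{vol}B'\ge\frac12\operatorname{vol}B$.

By symmetry, at least half of $B'$ satisfies $h'(b)\ge0$. For such $b$, the fiber over $T(y)+b$ satisfies $h\ge0$ and $|\ell|>1$. Hence $\varepsilon\ge\frac14a\operatorname{vol}B\ge s/14400$. $\square$

**Lemma 3.5.** *Let $\pi$ be a projection of $E$ of rank $j\le\dim E-2$ with $\operatorname{vol}\pi(C\cap H)\le V$. Let $y\in C\cap H$ lie in a fiber $A$ of $\pi$. Then, with the depth on the right taken within $A$,*
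$$\operatorname{dep}_C(y)\le4\cdot60^{j+2}\,V\operatorname{dep}_{C\cap A}(y).$$

*Proof.* Assume that $s=\operatorname{dep}_C(y)>0$. Let $\{\ell\ge0\}\cap A$ be a half-space of $A$ containing $y$. Choose a surjection $T:E\to\mathbb R^{j+2}$ whose first $j$ coordinates are $\pi$ and through which $h$ and $\ell$ factor. Take $a$ and $B$ from Lemma 3.3.

For $b\in B$, both points $T(y)\pm b$ lie in $T(C)$, and at least one lies in $T(C\cap H)$. So the image of $B$ in the first $j$ coordinates has volume at most $2V$. Let $B_0$ be the section of $B$ on which these coordinates vanish. It is the largest of the parallel sections, whence $\operatorname{vol}B\le2V\operatorname{vol}_2B_0$. On at least half of $T(y)+B_0$ we have $\ell\ge0$. Thus
$$|C\cap A\cap\{\ell\ge0\}|_A\ge\tfrac12a\operatorname{vol}_2B_0\ge\frac{s}{4\cdot60^{j+2}V}.\qquad\square$$

## 4. SPREAD PIECES

From here through Section 6.1, we fix $K$, $k$ and $W$ as in Theorem 2.5 and put
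$$L=2\kappa,\qquad M=1600L,\qquad D=\lceil\log_2(2M)\rceil,\qquad\eta=W^{-k/2}.$$
Then $M\ge3200$ and $M^5\le W^{1/2}$. For a rational flat $E$ with $r(E)\le6k$, the *weight* of a measurable set $X\subseteq K\cap E$ is $w_E(X)=M^{5r(E)}|X|_E/|K|$. By (2),
$$w_E(X)\le W^{-r(E)/2}.\tag{4}$$

**Definition 4.1** (Piece, spread, wide). *A piece is a compact convex set $G\subseteq K$ whose affine hull is a lattice flat of codimension $r(G)\le6k$. Its volume $|G|$ and weight $w(G)$ are taken in that flat. A projection of the flat is admissible if its rank $j$ satisfies $r(G)+j\le6k$.*

*(i) $G$ is spread if $|G\cap\pi^{-1}(z)|\le M^{-j}|G|$ for every admissible $\pi$ and every $z\in\mathbb R^j$.*

*(ii) For $t>0$, $G$ is $t$-wide if $|G|\ge t$, and $|G\setminus\pi^{-1}(Z)|\ge t$ for every admissible $\pi$ and every Borel set $Z$ with $\operatorname{vol}Z\le L^j$.*

The body $K$ is a spread piece of weight one. We first show that a piece that is not wide lies almost entirely over a small polytope with few facets.

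**Lemma 4.2.** *Let $G$ be a piece with $|G|\ge2t$ that is not $t$-wide. Then there are an admissible projection $\pi$ of some rank $j$, a point $z_0\in\mathbb R^j$, and at most $5^j$ linear functions $\ell_p$ on $\mathbb R^j$ such that*

*(i) $|G\cap\pi^{-1}(z_0)|\ge t/L^j$,*

*(ii) $Z=\{z\mid|\ell_p(z)|\le1\text{ for all }p\}$ is a convex body with $\operatorname{vol}Z\le(400L)^j$,*

*(iii) $|\{x\in G\mid|\ell_p(\pi(x)-z_0)|>1\}|\le10^{-j}t$ for every $p$.*

*Proof.* Take $\pi$ and $Z_0$ with $\operatorname{vol}Z_0\le L^j$ and $|G\setminus\pi^{-1}(Z_0)|<t$. Let $z_0$ maximize $\varphi(z)=|G\cap\pi^{-1}(z)|$. Then $\varphi(z_0)\ge\lambda:=t/L^j$, which is (i).

The set $Y=\{\varphi\ge\lambda e^{-j}\}$ is a convex body containing $z_0$. Markov's inequality outside $Z_0$ gives $\operatorname{vol}Y\le L^j+te^j/\lambda\le(4L)^j$. So $B=Y-Y$ has volume at most $(16L)^j$.

Log-concavity along rays from $z_0$, together with $\varphi(z_0)\ge\lambda$, gives $\varphi(z_0+x)\le\lambda e^{-j\|x\|_B}$ whenever $\|x\|_B>1$. Consequently,
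$$\int_{\|x\|_B>12}\varphi(z_0+x)\,dx\le\lambda e^{-6j}\int e^{-j\|x\|_B/2}\,dx\le\lambda e^{-6j}2^j\operatorname{vol}B\le10^{-j}t.$$

Take a $\frac12$-net with at most $5^j$ elements in the unit sphere of the norm dual to $\|\cdot\|_B$. Divide its elements by $12$ to obtain the $\ell_p$. Then $12B\subseteq Z\subseteq24B$, which proves (ii) and (iii). $\square$

A wide piece may have its largest sections over fractional points. We can nevertheless find a spread piece in a lattice flat.

**Lemma 4.3.** *A $t$-wide piece $G$ contains a spread piece of weight at least $M^{5r(G)}t/|K|$.*

*Proof.* If $G$ is spread, it is itself such a piece. Otherwise we construct a $t'$-wide piece $G'\subseteq G$ with $r(G')=r(G)+j$, $j\ge1$, and $t'\ge t(8M)^{-j}$. As $8M\le M^5$ and the codimension is bounded, repeating this step proves the lemma.

*Choosing a projection.* Choose an admissible $\pi$, of rank $j$, and a real point $z_0$ that together maximize $M^j|G\cap\pi^{-1}(z_0)|$. The maximum exceeds $|G|$. It is attained, because a section of a bounded set has normalized volume above a positive threshold only if its direction lattice has bounded covolume. There are finitely many such lattices.

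Write $\varphi(z)=|G\cap\pi^{-1}(z)|$ and $G_0=G\cap\pi^{-1}(z_0)$. Use lattice coordinates in which $\pi$ reads off the first $j$ coordinates. A projection $\rho$ of rank $i$ of the remaining coordinates then acts on all fibers of $\pi$, and $(\pi,\rho)$ is a projection. If $r(G)+j+i\le6k$, maximality gives
$$|G_0\cap\rho^{-1}(z)|\le M^{-i}|G_0|\quad\text{for all }z\in\mathbb R^i.\tag{5}$$

*Rounding the fiber.* Let $\lambda=4^{-j-1}\varphi(z_0)\,t^2/|G|^2$ and $Y=\{\varphi\ge\lambda\}$. Since $\sqrt{\varphi(z_0)\varphi(z)}\le\varphi((z_0+z)/2)$,
$$\int_{\mathbb R^j\setminus Y}\varphi\le\sqrt\lambda\int\sqrt\varphi\le\sqrt{\lambda/\varphi(z_0)}\;2^j|G|=t/2.$$
As $G$ is $t$-wide, every projection of $Y$ of rank $i$ has volume greater than $L^i=(2\kappa)^i$. By Theorem 2.4 there is a point $z_1\in Y$ with $(z_0+z_1)/2\in\mathbb Z^j$.

Let $G_1$ and $G'$ be the sections of $G$ over $z_1$ and over $(z_0+z_1)/2$. Then $G'$ is a piece containing $(G_0+G_1)/2$. Put $t'=\frac12\sqrt{|G_0||G_1|}$. We have $|G'|\ge2t'$ and
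$$t'\ge2^{-j-2}\,t\,\varphi(z_0)/|G|\ge t(8M)^{-j}.$$

*The rounded fiber is wide.* Suppose that $G'$ is not $t'$-wide. Lemma 4.2 provides a projection $\rho$ of rank $i$, a center $z'$, functions $\ell_p$ and a body $Z$. Let $y_1$ be the centroid of $G_1$.

The condition $\rho((x+y_1)/2)\in z'+Z$ confines $\rho(x)$ to a set of volume at most $(800L)^i\le M^i/2$. By (5), it fails on at least half of $G_0$. So there is an $\ell\in\{\pm\ell_p\}$ for which
$$G_0^+=\{x\in G_0\mid\ell(\rho((x+y_1)/2)-z')>1\}$$
has volume at least $|G_0|/(4\cdot5^i)$. The set $G_1^+=\{y\in G_1\mid\ell(\rho(y))\ge\ell(\rho(y_1))\}$ has volume at least $|G_1|/e$.

The average $(G_0^++G_1^+)/2$ lies in $G'$, and its points satisfy $\ell(\rho(x)-z')>1$. By the Brunn–Minkowski inequality, its volume is at least $t'/\sqrt{e\,5^i}>10^{-i}t'$. This contradicts Lemma 4.2(iii). $\square$

**Corollary 4.4.** *Let $G$ be a spread piece. Every compact convex subset $G'$ with at least half the volume of $G$ contains a spread piece of weight at least $w(G)/4$.*

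*Proof.* For admissible $\pi$ and $\operatorname{vol}Z\le L^j$ we have $|G\cap\pi^{-1}(Z)|\le(L/M)^j|G|\le|G|/4$. So $G'$ is $(|G|/4)$-wide, and Lemma 4.3 applies. $\square$

## 5. SIMPLIFYING A HALF-SPACE

### 5.1. Simple sets

We now specify what we mean by a shallow proof that a set has no integer point.

**Definition 5.1** (Simple set). *A set $X\subseteq\mathbb R^n$ is $(d,m)$-simple if there is a binary tree of depth at most $d$ with the following labels. The edges leaving an inner node carry $\ell\le0$ and $\ell\ge0$, for a real affine function $\ell$. Each leaf carries an integer matrix $U$ with at most $m$ rows, such that $Ux$ is not integral for any $x\in X$ satisfying the inequalities on the path to that leaf.*

**Observation 5.2.** *Subsets of $(d,m)$-simple sets are $(d,m)$-simple. The empty set is $(0,0)$-simple, and the open strip $\{\beta<u^\top x<\beta+1\}$ of a split is $(0,1)$-simple. The union of a $(d,m)$-simple and a $(d',m')$-simple set is $(d+d',m+m')$-simple.*

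For the last statement, attach the second tree to every leaf of the first and stack the matrices.

**Lemma 5.3.** *A $(2Dk,2k+1)$-simple set contains no spread piece of weight at least $\eta$.*

*Proof.* Suppose that it contains such a piece, and descend the tree. At each node, one of the two inequalities retains at least half of the current piece. Follow that edge and apply Corollary 4.4. Since $4^{2D}\le(4M)^4\le W^{1/2}$, we arrive at a leaf with a spread piece $G$ of weight at least $4^{-2Dk}\eta\ge W^{-k}$. By (4), $r(G)\le2k$.

Let $U$ be the matrix of the leaf and $E$ the affine hull of $G$. The set $U(E\cap\mathbb Z^n)$ is an affine lattice of some rank $j\le2k+1$ that spans $U(E)$. If $j=0$, then $Ux$ is integral on all of $G$, a contradiction. Otherwise, identifying this lattice with $\mathbb Z^j$ gives a projection $\pi$ of $E$ such that $Ux$ is integral whenever $\pi(x)$ is.

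The projection $\pi$ is admissible because $4k+1\le6k$. As $G$ is spread, every projection of $\pi(G)$ of rank $i$ has volume at least $M^i$. By Theorem 2.4, $\pi(G)$ contains an integer point, again a contradiction. $\square$

### 5.2. The trimming procedure

The following converse is the main step of the proof. It returns smaller parameters than those allowed in Lemma 5.3, so the two statements can be applied in alternation.

**Proposition 5.4.** *Let $E$ be a lattice flat with $r(E)\le6k$, let $C\subseteq K\cap E$ be compact and convex, let $H=\{h\ge0\}$ with $h$ affine, and let $\theta\ge\eta$. Assume that $C\cap H$ contains no spread piece of weight at least $\theta$. Then there is a compact convex set $C'\subseteq C$ such that $w_E(C\setminus C')\le2^{16}\theta$ and $C'\cap H$ is $(Dk,k)$-simple.*

For a lattice flat $A$, let $t_A=\theta|K|M^{-5r(A)}$ be the volume that corresponds to weight $\theta$. We obtain $C'$ by calling Algorithm 1 with $A=E$. All recursive calls act on the same set $C$. To *remove* a set means to shrink $C$ by Lemma 3.2, applied in $E$ with the depth bound derived in the proof below.

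---

**Algorithm 1** $\mathrm{Trim}(A)$

**Input** A lattice flat $A\subseteq E$

1. If $|C\cap H\cap A|_A\le2t_A$, remove $C\cap H\cap A$ and return.
2. Apply Lemma 4.2 to $C\cap H\cap A$ and $t_A$. Obtain $\pi$ of rank $j$, $z_0$, the functions $\ell_p$, and $Z$.
3. For every $p$ and both signs, remove $\{x\in C\cap H\cap A\mid\pm\ell_p(\pi(x)-z_0)\ge3\}$.
4. Choose a projection $\sigma$ of $\mathbb R^j$ of least rank $i\ge1$ such that $Y=\sigma(z_0+3Z)$ has volume at most $M^i$. Put $\rho=\sigma\circ\pi$.
5. For every $z\in Y\cap\mathbb Z^i$, call $\mathrm{Trim}(\rho^{-1}(z))$.

---

*Proof of Proposition 5.4.* We check that the procedure is well defined, count its calls, bound the lost weight, and verify simplicity.

*The procedure is well defined.* In Line 2, the set $C\cap H\cap A$ is a piece of volume greater than $2t_A$. It is not $t_A$-wide, by Lemma 4.3 and the assumption. So Lemma 4.2 applies.

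The section in Lemma 4.2(i) has weight at least $\theta(M^5/L)^j>\eta$. Hence (4) gives
$$r(A)+j<k.\tag{6}$$
In Line 4 the identity is a candidate, since $(1200L)^j\le M^j$. The codimension increases with every recursive call, so the procedure terminates. After Line 3, and at all later times,
$$\rho(C\cap H\cap A)\subseteq Y.\tag{7}$$

*There are few calls.* Dilate $Y$ about one of its points to a body $\hat Y\supseteq Y$ of volume $M^i$. By the minimality of $i$, Theorem 2.4 applies to $\hat Y$. So $\hat Y$ contains a measurable fundamental domain of $\mathbb Z^i$. Its translates by the points of $Y\cap\mathbb Z^i$ are disjoint and lie in $\hat Y+\hat Y$. Thus Line 5 makes at most $(2M)^i$ calls. By induction on the recursion, at most $(2M)^q$ of the visited flats have codimension $r(E)+q$.

*Little weight is lost.* Consider a visited flat $A$ with $r(A)=r(E)+q$. For each of its ancestors, (7) and Lemma 3.5 compare depths with the factor $4\cdot60^{i+2}M^i\le M^{3i}$. Multiplying these factors, we get for the current $C$
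$$\operatorname{dep}_C(y)\le M^{3q}\operatorname{dep}_{C\cap A}(y)\qquad\text{for all }y\in C\cap H\cap A.\tag{8}$$

The points of the set in Line 1 have depth at most $2t_A$ in $C\cap A$. In Line 3 there are at most $2\cdot5^j$ sets. By Lemmas 4.2(iii) and 3.4, their points have depth at most $14400\cdot10^{-j}t_A$ in $C\cap A$. These bounds remain valid as $C$ shrinks. In either case, the bounds for the call add up to at most $14400\,t_A$.

By (8) and Lemma 3.2, the call loses volume at most $43200\,M^{3q}t_A=43200\,M^{-2q}t_E$. The total loss is therefore at most
$$43200\,t_E\sum_{q\ge0}(2/M)^q\le2^{16}t_E,$$
which is weight $2^{16}\theta$.

*The result is simple.* Let $m_A=\max\{k-r(A),0\}$. We show by induction on the recursion that $C'\cap H\cap A$ is $(Dm_A,m_A)$-simple for every visited $A$. If the call returns in Line 1, this set is empty.

Otherwise, order the points of $Y\cap\mathbb Z^i$ by a generic linear function and perform a binary search, with thresholds that avoid these points. Pulled back by $\rho$, this gives a tree of depth at most $Di$. Each of its leaves admits at most one value $z\in Y\cap\mathbb Z^i$ of $\rho$. Attach there the tree for the flat $\rho^{-1}(z)$, if there is such a $z$. Add the $i$ rows of an integer extension of $\rho$ to every leaf matrix.

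By (7), a point of $C'\cap H\cap A$ with integral image under $\rho$ lies in the fiber selected by the binary search. The attached tree excludes it. By (6), the parameters are as claimed. The case $A=E$ completes the proof. $\square$

## 6. SIZE OF BRANCH-AND-BOUND CERTIFICATES

### 6.1. Bodies with small sections

Fix a split tree that refutes $K$, and let $N_v$ be the number of leaves of the subtree rooted at $v$. We say that a set $C$ *respects* $v$ if, for each single inequality $a^\top x\le b$ on the path to $v$, the set $C\cap\{a^\top x>b\}$ is $(Dk,k+1)$-simple. This property passes to subsets. It does not require $C\subseteq P_v$. Put
$$\theta(N)=2^{18}(n+1)\,\eta\,N^{19}.$$

**Lemma 6.1.** *Every spread piece $C$ that respects $v$ has $w(C)<\theta(N_v)$.*

*Proof.* We use induction on $N=N_v$. Suppose that $w(C)\ge\theta(N)$, and let $E$ be the affine hull of $C$. We walk from $v$ to a leaf, always entering a child with the larger number of leaves. Along the way we shrink a compact convex set $C'\subseteq C$, initially $C$, so that it respects the current node.

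*Passing an inner node.* Let $v'$ be the child that we do not enter, and let $H$ be the set defined by the inequality on its edge. Every subset of $C'\cap H$ respects $v'$. By induction, $C'\cap H$ contains no spread piece of weight at least $\theta(N_{v'})$.

Proposition 5.4 makes $C'\cap H$ a $(Dk,k)$-simple set, at a loss of weight at most $2^{16}\theta(N_{v'})$. A point violating the inequality of the other edge lies in $H$ or in the open strip of the split. By Observation 5.2, the new $C'$ respects the child that we enter.

The skipped subtrees are disjoint, and each has at most $N/2$ leaves. So the total loss along the path is at most
$$2^{16}\sum_{v'}\theta(N_{v'})\le2^{16}\cdot2^{-18}\,\theta(N)=\theta(N)/4.$$

*At the leaf.* The inequalities on the path from the root have no solution in $K$. By Helly's theorem, the same holds for at most $n+1$ of them. Since $K$ is compact, the minimax theorem gives inequalities $a_l^\top x\le b_l$ among these, multipliers $\lambda_l>0$ and a number $\varepsilon>0$ such that
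$$\sum_{l=1}^{m}\lambda_l(a_l^\top x-b_l-\varepsilon)\ge0\quad\text{on }K,\qquad 1\le m\le n+1.$$
Let $H_p$ be the set on which the sum of the first $p$ terms is nonnegative, and put $H_0=\emptyset$. Then $H_p\subseteq H_{p-1}\cup\{a_p^\top x>b_p\}$.

We process $p=1,\dots,m$ in turn. If $C'\cap H_{p-1}$ is $(Dk,k)$-simple, then $C'\cap H_p$ is $(2Dk,2k+1)$-simple. By Lemma 5.3, Proposition 5.4 applies with $\theta=\eta$ and makes it $(Dk,k)$-simple. These steps lose weight at most $2^{16}(n+1)\eta\le\theta(N)/4$ in total.

As $K\subseteq H_m$, the final set $C'$ is itself $(Dk,k)$-simple. On the other hand, $w_E(C\setminus C')\le w(C)/2$. By Corollary 4.4, $C'$ contains a spread piece of weight at least $w(C)/4\ge\eta$. This contradicts Lemma 5.3. For $N=1$ the argument does not use the induction hypothesis, so it also covers the base case. $\square$

*Proof of Theorem 2.5.* The body $K$ is spread, has weight one, and respects the root. Hence $1<\theta(N)$, which is the claimed inequality. $\square$

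### 6.2. Hard instances

Condition (2) is typical for random lattices, whatever the shape of the body. We use two published results.

The first is a mean value formula (Thunder 1998; see also Shapira and Weiss 2014). Consider a Haar-random lattice of covolume one in $\mathbb R^n$, and let $1\le r<n$. The expected number of its primitive sublattices of rank $r$ and covolume at most $T$ is $c_{n,r}T^n$, where
$$c_{n,r}=\frac1n\binom nr\prod_{i=1}^r\frac{V_{n-i+1}\,\zeta(i)}{V_i\,\zeta(n-i+1)}.$$
Here $V_i$ is the volume of the $i$-dimensional unit ball, and $\zeta(1)$ is read as $1$.

The second is the slicing theorem (Klartag and Lehec 2025), in its standard form for densities. A log-concave probability density on $\mathbb R^r$ with identity covariance is bounded by $c_0^r$, for an absolute constant $c_0$.

**Proposition 6.2.** *Let $n$ be sufficiently large, and let $K_0\subseteq\mathbb R^n$ be a convex body of volume at least $3^{-n}$. Let $B\mathbb Z^n$ be a Haar-random lattice of covolume one. With probability at least $1-2^{-n}$, for all $b\in\mathbb R^n$, every split tree that refutes $B^{-1}(K_0+b)$ has at least $n^{n/5000}$ leaves.*

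*Proof.* Haar measure is invariant under $\mathrm{SL}_n(\mathbb R)$, so we may assume that the uniform distribution on $K_0$ has covariance $s^2I$. Balls minimize the second moment at given volume. Hence $s$ is bounded below by a positive absolute constant.

For $i\le r\le n/4$, the estimates $m^{-m/2}\le V_m\le(2\pi e/m)^{m/2}$ give $V_{n-i+1}\le(23/n)^{3n/8}$ and $V_i\ge n^{-n/8}$. For large $n$, it follows that
$$c_{n,r}\le\frac1n\big(2n\cdot23^{3n/8}\,n^{-n/4}\big)^r\le\frac1n\big(4n^{-1/4}\big)^{nr}.$$
The dual lattice is also Haar-random. By a union bound over $r$, the following holds with probability at least $1-2^{-n}$:
$$\text{every sublattice of }B^{-\top}\mathbb Z^n\text{ of rank }r\le n/4\text{ has covolume at least }(n^{1/4}/8)^r.\tag{9}$$

Let $K=B^{-1}(K_0+b)$, and let $E$ be a rational flat of codimension $r\le n/4$. The covolume of $B(E_0\cap\mathbb Z^n)$ equals that of the primitive rank-$r$ sublattice of the dual that is orthogonal to it. By the slicing theorem applied to an $r$-dimensional marginal, the Euclidean volume of $(K_0+b)\cap BE$ is at most $(c_0/s)^r\operatorname{vol}K_0$. Therefore, for large $n$,
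$$|K\cap E|_E\le\Big(\frac{8c_0}{s\,n^{1/4}}\Big)^r|K|\le n^{-r/5}|K|.$$
Theorem 2.5 applies with $W=n^{1/5}$ and $k=\lfloor n/24\rfloor$. It yields $N\ge n^{n/4560-O(1)}$. $\square$

*Proof of Theorem 2.2.* Let $K_0$ be a regular simplex for (i) and a ball for (ii), with centroid $0$ and volume $3^{-n}$. Its covariance is a multiple of the identity. Fix a lattice that satisfies (9), so that the conclusion of Proposition 6.2 holds.

Since $\operatorname{vol}(2K_0)<1$, some translate $2K_0+b_0$ misses $B\mathbb Z^n$. We may take $B^{-1}b_0\in[0,1)^n$. Put $K_\alpha=B^{-1}(\alpha K_0+b_0)$ for $\alpha\ge1$. Then $K_2$ has no integer point, and refuting $K_1$ requires $n^{n/5000}$ leaves.

We now pass to rational data. Choose the basis so that $B^{-\top}$ is LLL-reduced (Lenstra et al. 1982). Its columns have length at least one by (9), and the product of their lengths is $2^{O(n^2)}$. With Hadamard's inequality, this gives $\|B\|,\|B^{-1}\|\le2^{O(n^2)}$. In particular, $K_2$ lies in a ball of radius $2^{O(n^2)}$ about the origin.

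Describe $K_\alpha$ by $n+1$ inequalities $\ell_p(x)\le\alpha$ in case (i), and by $\|A_0x-a_0\|_2\le\alpha$ in case (ii). Round the coefficients to dyadic rationals with $O(n^2)$ bits, so that each left-hand side changes by less than $1/4$ on $K_2$. Let $Q$ be the set defined by the rounded inequalities with right-hand side $3/2$. It is convex, contains $K_1$, and misses the boundary of $K_2$. Hence $K_1\subseteq Q\subseteq K_2$, and $Q$ is a simplex or an ellipsoid without integer points. Clear the common denominator.

In case (i), take $n$ of the inequalities of $Q$ as constraints, and the linear part of the remaining one as the objective. The feasible region is a full-dimensional translated cone, so it contains integer points, and the sublevel sets are bounded. In case (ii), minimize the square of the norm that defines $Q$. Its matrix is invertible because $Q$ is bounded.

In both cases an optimal solution exists and lies outside $Q$. Thus $K_1\subseteq Q\subseteq\mathcal S$, and every branch-and-bound certificate refutes $K_1$. $\square$

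## 7. COMPARISON TO OTHER OPTIMALITY CERTIFICATES

### 7.1. The matching upper bound

The following bound is known and goes back to the method of Lenstra (1983). We include the argument because we need it for sets that are not closed.

**Proposition 7.1.** *Every bounded convex set $X\subseteq\mathbb R^n$ without integer points is refuted by a split tree with $(2n)^{O(n)}$ leaves.*

*Proof.* There is a primitive $u\in\mathbb Z^n$ along which $X$ has width $O(n^2)$. If $X$ has interior points, this is the flatness theorem (Kannan and Lovász 1988), applied to a slightly shrunk copy of its closure. Otherwise $X$ lies in a hyperplane, and Dirichlet's approximation theorem gives such a $u$. Splits along $u$ produce two empty leaves and $O(n^2)$ lattice hyperplanes. Recurse in each hyperplane. $\square$

Among all instances of Problem (1) with bounded $\mathcal S$, the worst-case size of a smallest branch-and-bound certificate is therefore $n^{\Theta(n)}$.

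### 7.2. Branch-and-cut

A *branch-and-cut certificate with cuts of dimension $m$* may also have nodes $v$ with a single child. The edge then carries an inequality $a^\top x\le\beta$, with $a\in\mathbb Z^n$, that is valid for $\{x\in\mathcal S\cap P_v\mid Ux\in\mathbb Z^m\}$ for some $U\in\mathbb Z^{m\times n}$ depending on $v$. The case $m=1$ includes all Chvátal–Gomory cuts and all rational split cuts.

**Corollary 7.2.** *There is an absolute constant $\varepsilon>0$ with the following property. For sufficiently large $n$, every branch-and-cut certificate with cuts of dimension $m\le\varepsilon n$ for the problems of Theorem 2.2 has at least $n^{n/10000}$ nodes.*

*Proof.* We follow the simulation of cuts by branching in Beame et al. (2018). Replace a cut by the split $a^\top x\le\lfloor\beta\rfloor\ \vee\ a^\top x\ge\lfloor\beta\rfloor+1$, and continue the given tree in the first branch. The part of $\mathcal S$ in the second branch has an image under $U$ without integer points. Proposition 7.1, applied in $\mathbb R^m$ and pulled back, refutes it with $(2m)^{O(m)}$ leaves.

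So a certificate with $N$ nodes gives a split tree with at most $N(2m)^{O(m)}$ leaves. For small $\varepsilon$, the second factor is at most $n^{n/10000}$. $\square$

The same argument applies to the simplex $Q$ in place of $\mathcal S$. Thus a system of $n+1$ inequalities can require a Chvátal–Gomory proof of integer infeasibility of length $n^{\Omega(n)}$. This matches the upper bound $n^{O(n)}$ of Cook et al. (1987), up to the constant in the exponent.

### 7.3. Half-space certificates

Problem (i) of Theorem 2.2 has a certificate with $n+1$ half-spaces, one for each constraint and one for the objective (Halbig et al. 2022, Lemma 5.5). Problem (ii) has one with at most $2^n$ half-spaces (Baes et al. 2016). Table 1 collects the bounds.

TABLE 1. Worst-case size of a smallest certificate, for bounded sublevel sets. The first row assumes the regularity conditions of Baes et al. (2016).

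| Certificate | Linear, $n$ inequalities | Convex |
|---|---|---|
| Half-spaces | at most $n+1$ | $2^n$ |
| Branch-and-bound with arbitrary splits | $n^{\Theta(n)}$ | $n^{\Theta(n)}$ |
| Branch-and-cut with split cuts | $n^{\Theta(n)}$ | $n^{\Theta(n)}$ |

The smaller certificate leaves one task to its verifier, namely to check that the intersection of the half-spaces has no integer point. This intersection contains $\mathcal S$. For our instances, a split tree that carries out the check therefore has $n^{\Omega(n)}$ leaves, whichever half-space certificate is chosen.

## 8. OUTLOOK AND CONCLUSION

We have determined the worst-case size of branch-and-bound certificates with arbitrary splits, up to a constant factor in the exponent. Half-space certificates and the fastest algorithms for integer programming are singly exponential in $n$. No branching rule gives branch-and-bound this guarantee, even with lattice reformulations and split cuts.

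The result is asymptotic, and we have not tried to optimize the constant $1/5000$ or the threshold on $n$. The correct constant is open. So is an explicit family of hard instances. By Theorem 2.5, it would suffice to construct bodies without integer points that satisfy (2) with $k=\Omega(n)$ and $W=n^{\Omega(1)}$.

Our model does not include auxiliary integer variables or pruning by dominance. The proof of Doignon's theorem uses such a dominance argument when it takes the midpoint of two points of equal parity. It would be interesting to know whether a rule of this kind gives branch-and-bound certificates of size $2^{O(n)}$.
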